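\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\eps}{\varepsilon}
\newcommand{\gam}{\gamma}
\newcommand{\xt}{\tilde x}
\newcommand{\Vt}{\widetilde V}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Pay}{\mathrm{P}}
\newcommand{\NT}{\mathrm{NT}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mL}{\mathcal{L}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\id}{\mathbf{1}}

\begin{document}

\title{A Short Verification Proof for Singular Dividend Control\\ under the Mean-Variance Criterion}
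\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Cao, Li, Young, and Zou gave a verification theorem for equilibrium strategies in de Finetti's dividend problem with a Brownian surplus, singular controls, and a mean-variance (MV) criterion. We give a short proof. A dividend payment leaves the variance unchanged, so one It\^o identity identifies the mean, the variance, and the value function. The equilibrium inequality then follows from the law of total variance and a Taylor expansion at a single point. We assume the original smoothness, integrability, and reflection conditions, together with a transversality condition on the candidate value function that the original proof uses but the original statement does not list. That condition is necessary for the conclusion. We show that it is automatic if the solution is time-independent, or if the no-transaction region lies below a barrier that is bounded or grows at a small enough logarithmic rate.

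\medskip\noindent
\textit{MSC2020 codes}: 93E20, 49L12, 91A23, 91G50

\medskip\noindent
\textit{Keywords}: Dividend problem, mean-variance criterion, singular control, verification theorem, law of total variance
\end{abstract}

\section{Introduction}

In the dividend problem of de Finetti \cite{D}, a company chooses when to distribute its surplus, and a strategy is judged by the expected present value of the payments made before ruin. Cao et al.\ \cite{CLYZ} subtract a multiple of the variance of that present value, and they allow singular payments from a Brownian surplus. The variance makes the problem time-inconsistent, so they look for an equilibrium in the sense of Bj\"ork and Murgoci \cite{BM}. Their main result, Theorem 3.1 in \cite{CLYZ},\footnote{All references to statements and proofs in \cite{CLYZ} are to the arXiv version of November 2025.} says that a suitable solution $(\Vt,G,H)$ of an extended Hamilton-Jacobi-Bellman (HJB) system yields an equilibrium. Here $\Vt$ is the value function, and $G$ and $H$ are the first two moments of the discounted dividends.

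The proof in \cite{CLYZ} contains two long computations. The first identifies $H$ through an iterated integral against the dividend process, with corrections for the initial jump. The second expands the mean, the second moment, and the squared mean of a perturbed strategy separately and then cancels the cross terms. We remove both. In place of $H$, we work with the variance $H-G^2$, whose $x$-derivative vanishes wherever dividends are paid, so its It\^o expansion has no dividend terms. For the perturbed strategy, we condition at the end of the perturbation. What remains is a function of one normal random variable, and Taylor's formula and Fatou's lemma give the required inequality.

One hypothesis needs comment. Step 3 of the proof in \cite{CLYZ} appeals to transversality for an expression that involves $\Vt$, although the statement there imposes transversality only on $G$ and $H$. We list this assumption explicitly, as Condition 2(b) of Theorem \ref{thm:main}. It holds whenever the conclusion of the theorem does. Proposition \ref{prop:auto} derives it from the other hypotheses for time-independent solutions, which include both applications in \cite{CLYZ}, and for time-dependent solutions whose no-transaction region grows slowly enough. We do not prove that it can be omitted in general; see Remark \ref{rem:gap}.

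Our two devices are known in other settings. Sobel \cite{S} shows that the variance of a discounted reward in a finite Markov decision process solves a linear equation with the squared discount factor, and computing a variance from a martingale is the idea behind Hattendorff's theorem (see Norberg \cite{N}). Basak and Chabakauri \cite{BC} use the law of total variance to derive time-consistent MV portfolios; see also Czichowsky \cite{C}.

The literature on time-inconsistent singular control includes Liang et al.\ \cite{LLY} and Dai et al.\ \cite{DJJ}. Apart from \cite{CLYZ}, the two papers closest to this one are the following. Liang et al.\ \cite{LLZ} apply the MV criterion to the state at a fixed terminal time, and they express its variance as an expected quadratic variation, as we do in Step 2. Their variance involves neither an integral of the control nor a ruin time. Y.~Cao et al.\ \cite{CGLL} study dividends until ruin under heterogeneous discount rates, and they point out that an initial lump sum does not affect the variance in \cite{CLYZ}. Their own objective has no variance term, and their proof applies It\^o's formula along the perturbed surplus, which we avoid.

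Section \ref{sec:model} recalls the model. Section \ref{sec:ver} states and proves the verification theorem. Section \ref{sec:trans}, which is not needed for that proof, examines Condition 2(b), and Section \ref{sec:con} concludes. The appendix justifies It\^o's formula across the exceptional path that the theorem allows, a fact that \cite{CLYZ} also uses.

\section{Model}\label{sec:model}

Let $B$ be a standard Brownian motion with augmented filtration $(\mF_s)_{s\ge0}$, and let $a$, $b$, $\rho$, and $\gam$ be positive constants. For an initial point $(x,t)\in\R_+^2$, the cumulative dividends form an adapted, non-decreasing, right-continuous process $D=(D_s)_{s\ge t}$. The surplus, the ruin time, and the discounted dividends are
\begin{gather*}
X_s=x+a(s-t)+b(B_s-B_t)-(D_s-D_{t^-}),\\
\tau=\inf\{s\ge t:X_s\le0\},\qquad Y_t=\int_t^\tau \e^{-\rho(s-t)}\,\drm D_s .
\end{gather*}
Integrals against $\drm D$ include jumps at the end points. We write $\E_{x,t}$ and $\V_{x,t}$ for the mean and variance given $X_{t^-}=x$.

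\begin{definition}
A dividend strategy is {\rm admissible} if it is of feedback type, $\Delta D_s\le X_{s^-}$ up to ruin, nothing is paid after ruin, and $Y_t$ is square integrable.
\end{definition}

We use the feedback property only in the following form. The strategy can be started from every point, and if it is restarted at time $s$, then its conditional law given $\mF_s$ is the law of the strategy started from $(X_{s^-},s)$.

Because $\Delta D_s\le X_{s^-}$, we have $X\ge0$ up to ruin and $X_\tau=0$ on $\{\tau<\infty\}$. Integrating $\e^{-\rho(s-t)}X_s$ by parts therefore gives $Y_t\le x+a/\rho+b\int_t^\tau\e^{-\rho(s-t)}\,\drm B_s$. Hence, uniformly over strategies,
\begin{equation}\label{eq:L2}
\big(\E_{x,t}(Y_t^2)\big)^{1/2}\le x+\frac a\rho+\frac{b}{\sqrt{2\rho}} .
\end{equation}
The objective function is
\[
J(x,t;D)=\E_{x,t}(Y_t)-\frac\gam2\,\V_{x,t}(Y_t).
\]

\begin{definition}\label{def:eq}
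Let $D^*$ be admissible. Take $x>0$, $t\ge0$, $d\in[0,x]$, and a continuous, non-decreasing function $\delta$ with $\delta(t+\eps)-\delta(t)=O(\eps)$. The {\rm perturbed strategy} $D^\eps$ pays $d$ at time $t$, pays $\drm\delta(s)$ for $t<s<t+\eps$, and then follows $D^*$ from $(X_{(t+\eps)^-},t+\eps)$; all payments stop at ruin. We call $D^*$ a {\rm time-consistent equilibrium dividend strategy} if, for all such $x$, $t$, $d$, and $\delta$,
\begin{equation}\label{eq:eq}
\liminf_{\eps\to0^+}\frac{J(x,t;D^*)-J(x,t;D^\eps)}{\eps}\ge0 .
\end{equation}
In that case, $J(x,t;D^*)$ is an {\rm equilibrium value function}.
\end{definition}

\section{Verification theorem}\label{sec:ver}

Let $\mM=\partial_t+a\,\partial_x+\frac12b^2\partial_{xx}$. Given a strategy $D^*$, write $X^*$, $\tau^*$, and $Y^*_t$ for the associated quantities. For $q\ge0$, we say that a function $\phi$ is \emph{$q$-transversal} if, for each $(x,t)$, there are bounded stopping times $t\le\theta_n\uparrow\infty$ such that, with $\tau_n=\tau^*\wedge\theta_n$,
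\[
\E_{x,t}\bigg(\int_t^{\tau_n}\e^{-q(s-t)}\partial_x\phi(X^*_s,s)\,\drm B_s\bigg)=0
\quad\text{and}\quad
\lim_{n\to\infty}\E_{x,t}\Big(\e^{-q(\tau_n-t)}\phi(X^*_{\tau_n},\tau_n)\Big)=0 .
\]

\begin{theorem}\label{thm:main}
For functions $\Vt,G,H:\R_+^2\to\R$, define the {\rm pay region} $\Pay=\{\partial_x\Vt=1\}$, the {\rm no-transaction region} $\NT=\R_+^2\setminus\Pay$, and
\[
S=H-G^2,\qquad W=\Vt-G+\frac\gam2\,S .
\]
Assume the following.
\begin{itemize}
\item[$1.$] $\Vt,G,H\in\mC^{2,1}(\R_+^2)$, except that $\partial_{xx}G$ and $\partial_{xx}H$ need only exist and be continuous off a Borel path $\Gamma=\{(\xt(t),t):t\ge0\}$.

\item[$2.$] Under the strategy $D^*$ of Condition $3$, {\rm(a)} $G$ is $\rho$-transversal and $H$ is $2\rho$-transversal, and {\rm(b)} $W$ is $0$-transversal.

\item[$3.$] $\Vt$, $G$, and $H$ vanish at $x=0$ and solve the extended HJB system
\begin{gather}
\max\Big\{\mM\Vt-\frac\gam2\mM G^2+\gam G\,\mM G-\rho G+\gam\rho(H-G^2),\ 1-\partial_x\Vt\Big\}=0,\label{eq:V}\\
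\mM G=\rho G\ \text{ on }\NT,\qquad \partial_xG=1\ \text{ on }\Pay,\label{eq:G}\\
\mM H=2\rho H\ \text{ on }\NT,\qquad \partial_xH=2G\ \text{ on }\Pay,\label{eq:H}
\end{gather}
in which the second-order equations are required off $\Gamma$. Moreover, an admissible strategy $D^*$ solves the Skorokhod reflection problem from every $(x,t)$: we have $(X_s^*,s)\in\overline{\NT}$ for $t\le s<\tau^*$, and dividends are paid only in $\Pay$.
\end{itemize}
Then $D^*$ is a time-consistent equilibrium dividend strategy, and
\[
G(x,t)=\E_{x,t}(Y_t^*),\qquad H(x,t)=\E_{x,t}\big((Y_t^*)^2\big),\qquad \Vt(x,t)=J(x,t;D^*).
\]
In particular, $\Vt=G-\frac\gam2(H-G^2)$ is an equilibrium value function.
\end{theorem}

As in the proof in \cite{CLYZ}, paying only in $\Pay$ means that the continuous part of $D^*$ grows only when $(X_s^*,s)\in\Pay$, and that a lump sum moves the surplus along a segment contained in $\Pay$. We allow such lump sums at any time. Condition 2(a) follows from Condition 2 in \cite{CLYZ}, which requires the limit for $H$ at the smaller rate $\rho$. Condition 2(b) is the assumption used in Step 3 of that paper.

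\begin{proof}
We first rewrite the system in terms of $G$, $S$, and $W$. Since $\mM G^2=2G\,\mM G+b^2(\partial_xG)^2$, the first entry in \eqref{eq:V} equals
\[
\mL:=\mM\Vt-\frac\gam2b^2(\partial_xG)^2-\rho G+\gam\rho S .
\]
This function is continuous on all of $\R_+^2$, including $\Gamma$. Thus $\mL=0$ on $\NT$, and
\begin{equation}\label{eq:ineq}
\mL\le0\quad\text{and}\quad\partial_x\Vt\ge1\qquad\text{on }\R_+^2 .
\end{equation}
Combining $\mL=0$ with \eqref{eq:G} and \eqref{eq:H}, we obtain
\begin{equation}\label{eq:table}
\begin{aligned}
\mM G&=\rho G, &\quad \mM S&=2\rho S-b^2(\partial_xG)^2, &\quad \mM W&=0 &\quad&\text{on }\overline{\NT}\setminus\Gamma,\\
\partial_xG&=1, & \partial_xS&=0, & \partial_xW&=0 &&\text{on }\Pay,
\end{aligned}
\end{equation}
in which the first line extends from the open set $\NT$ to its closure by continuity.

So each $\phi\in\{G,S,W\}$ has a constant slope $c_\phi$ on $\Pay$, and any payment under $D^*$, continuous or lump-sum, lowers $\phi$ by $c_\phi$ times the amount paid. For $s\le\tau^*$, It\^o's formula therefore reads
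\begin{multline}\label{eq:ito}
\e^{-q(s-t)}\phi(X_s^*,s)+c_\phi\int_t^s\e^{-q(u-t)}\,\drm D^*_u\\
=\phi(x,t)+\int_t^s\e^{-q(u-t)}\big[(\mM\phi-q\phi)\,\drm u+b\,\partial_x\phi\,\drm B_u\big],
\end{multline}
with integrands evaluated at $(X_u^*,u)$. The path $\Gamma$ contributes nothing, by Lemma \ref{lem:ito}. Below, we fix $(x,t)$ and drop the subscripts from $\E$ and $\V$. In Steps 1--3, all processes are stopped at $\tau^*$.

\medskip\noindent
\textbf{Step 1.} We show that $G(x,t)=\E(Y_t^*)$.

Let $A_s=\int_t^s\e^{-\rho(u-t)}\,\drm D_u^*$. By \eqref{eq:ito} with $(\phi,q)=(G,\rho)$,
\[
Z_s:=A_s+\e^{-\rho(s-t)}G(X_s^*,s)=G(x,t)+b\int_t^s\e^{-\rho(u-t)}\partial_xG\,\drm B_u .
\]
Take expectations at $\tau_n$. Condition 2(a) and monotone convergence give the claim.

The initial point was arbitrary, so $G\ge0$ and $Z\ge A\ge0$. The local martingale $Z$ is then a supermartingale, whence $Z_s\ge\E(Y_t^*\,|\,\mF_s)$ and $\E(Z_s)\le G(x,t)=\E(Y_t^*)$. It follows that $Z_s=\E(Y_t^*\,|\,\mF_s)$, a continuous martingale that is bounded in $L^2$.

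\medskip\noindent
\textbf{Step 2.} We show that $S(x,t)=\V(Y_t^*)$, which is the claim for $H$.

Apply \eqref{eq:ito} with $(\phi,q)=(S,2\rho)$. By \eqref{eq:table}, the $\drm u$-integral equals $-\langle Z\rangle_s$. Substituting $S=H-G^2$ and $\e^{-\rho(s-t)}G(X_s^*,s)=Z_s-A_s$, we get
\begin{align*}
S(x,t)={}&\langle Z\rangle_s+\e^{-2\rho(s-t)}H(X_s^*,s)-(Z_s-A_s)^2\\
&-b\int_t^s\e^{-2\rho(u-t)}\partial_xH\,\drm B_u+2\int_t^s(Z_u-A_u)\,\drm Z_u .
\end{align*}
The last integral is a martingale by the Burkholder-Davis-Gundy inequality, because $0\le Z-A\le Z$ and both $\sup_sZ_s$ and $\langle Z\rangle_\infty^{1/2}$ are in $L^2$. Also, $Z_{\tau_n}$ and $A_{\tau_n}$ both tend to $Y_t^*$ in $L^2$. Taking expectations at $\tau_n$ and using Condition 2(a), we obtain $S(x,t)=\E\langle Z\rangle_\infty=\V(Y_t^*)$.

\medskip\noindent
\textbf{Step 3.} We show that $\Vt(x,t)=J(x,t;D^*)$.

By \eqref{eq:ito} with $(\phi,q)=(W,0)$ and Condition 2(b), $W(x,t)=\E\big(W(X^*_{\tau_n},\tau_n)\big)\to0$. Hence $\Vt=G-\frac\gam2S$, and the claim follows from Steps 1 and 2.

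\medskip\noindent
\textbf{Step 4.} We show that \eqref{eq:eq} holds.

Let $y=x-d$. By \eqref{eq:ineq}, $d+\Vt(y,t)\le\Vt(x,t)$, so it suffices to prove
\begin{equation}\label{eq:goal}
J(x,t;D^\eps)\le d+\Vt(y,t)+o(\eps).
\end{equation}
If $y=0$, then $J(x,t;D^\eps)=d$ and we are done. Assume $y>0$. Let $Y$ be the discounted dividends under $D^\eps$, and let $m$ and $v$ be its conditional mean and variance given $\mF_{t+\eps}$. The law of total variance gives
\begin{equation}\label{eq:total}
J(x,t;D^\eps)=\E\Big(m-\frac\gam2v\Big)-\frac\gam2\,\V(m).
\end{equation}
Define
\[
\eta=\delta(t+\eps)-\delta(t),\quad h=a\eps-\eta+b(B_{t+\eps}-B_t),\quad
\Omega_\eps=\Big\{\sup_{t\le s\le t+\eps}|B_s-B_t|\le\eps^{1/3}\Big\}.
\]
Then $\eta=O(\eps)$ and $\P(\Omega_\eps^c)\le2\exp(-\eps^{-1/3}/2)=o(\eps^2)$. For small $\eps$, on $\Omega_\eps$ the company reaches time $t+\eps$ without ruin and with surplus $y+h$. Steps 1 and 2 then imply that, on $\Omega_\eps$,
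\begin{equation}\label{eq:mv}
m=d+I+\e^{-\rho\eps}G(y+h,t+\eps),\qquad v=\e^{-2\rho\eps}S(y+h,t+\eps),
\end{equation}
in which $I=\int_t^{t+\eps}\e^{-\rho(s-t)}\,\drm\delta(s)\in[0,\eta]$. From here on, functions without arguments are evaluated at $(y,t)$.

Consider the first term in \eqref{eq:total}. Since $G-\frac\gam2S=\Vt\in\mC^{2,1}$, Taylor's formula gives, on $\Omega_\eps$,
\[
m-\frac\gam2v\le d+\eta+\Vt+\eps\big(\partial_t\Vt-\rho G+\gam\rho S\big)+h\,\partial_x\Vt+\frac{h^2}2\,\partial_{xx}\Vt+o(1)(\eps+h^2).
\]
The factor $o(1)$ is uniform because $|h|=O(\eps^{1/3})$ on $\Omega_\eps$. We have $\E(h\id_{\Omega_\eps})=a\eps-\eta+o(\eps)$ and $\E(h^2\id_{\Omega_\eps})=b^2\eps+o(\eps)$. As $v\ge0$, the event $\Omega_\eps^c$ contributes at most $\E(Y\id_{\Omega_\eps^c})$, which is $o(\eps)$ by \eqref{eq:L2} and the Cauchy-Schwarz inequality. Therefore,
\begin{equation}\label{eq:first}
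\E\Big(m-\frac\gam2v\Big)\le d+\Vt+\eta\big(1-\partial_x\Vt\big)+\eps\big(\mM\Vt-\rho G+\gam\rho S\big)+o(\eps).
\end{equation}

For the second term, a lower bound is enough. Because $G$ is $\mC^1$, \eqref{eq:mv} shows that $U_\eps=(m-d-G)/\sqrt\eps$ converges in law to a normal random variable with variance $b^2(\partial_xG)^2$. Write $\V(U_\eps)=\frac12\E\big((U_\eps-U_\eps')^2\big)$, with $U_\eps'$ an independent copy. Fatou's lemma yields
\begin{equation}\label{eq:second}
\V(m)=\eps\,\V(U_\eps)\ge\eps\,b^2(\partial_xG)^2+o(\eps).
\end{equation}

Inserting \eqref{eq:first} and \eqref{eq:second} into \eqref{eq:total}, we arrive at
\[
J(x,t;D^\eps)\le d+\Vt+\eta\big(1-\partial_x\Vt\big)+\eps\,\mL+o(\eps),
\]
and \eqref{eq:ineq} gives \eqref{eq:goal}.
\end{proof}

\begin{remark}
The expansions in Step $4$ of {\rm\cite{CLYZ}} involve $\mM G$ and $\mM H$ at $(x-d,t)$, and these need not exist when that point lies on $\Gamma$. Our Step $4$ takes second derivatives only of $\Vt$, so such points need no separate treatment. It also uses only $0\le I\le\eta=O(\eps)$. With $\E(\eta)$ in place of $\eta$ in the expectations, it therefore covers adapted perturbations, with or without jumps, whose total payment over $(t,t+\eps)$ is at most a constant times $\eps$. \qed
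\end{remark}

\section{The transversality condition}\label{sec:trans}

The conclusion of Theorem \ref{thm:main} includes $W\equiv0$, so Condition 2(b) is necessary for it. The condition is also trivial when $\Vt$ is constructed as $G-\frac\gam2(H-G^2)$. We now give two broad cases in which it follows from the hypotheses listed in \cite{CLYZ}. Set $\kappa=2a/b^2$.

\begin{proposition}\label{prop:auto}
Assume Conditions $1$, $2${\rm(a)}, and $3$ of Theorem {\rm\ref{thm:main}}, and suppose that either
\begin{itemize}
\item[{\rm(i)}] $\Vt$, $G$, and $H$ do not depend on $t$; or
\item[{\rm(ii)}] $\NT\subset\{(x,t):x<K+c\ln(1+t)\}$ for some $K>0$ and $0\le c<1/\kappa$.
\end{itemize}
Then $W\equiv0$. Thus Condition $2${\rm(b)} and all the conclusions of Theorem {\rm\ref{thm:main}} hold.
\end{proposition}

\begin{proof}
We may use \eqref{eq:ineq}--\eqref{eq:ito} and Steps 1 and 2, none of which relies on Condition 2(b).

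(i) By \eqref{eq:table}, the continuous function $\e^{\kappa x}W'(x)$ vanishes on $\Pay$ and is constant on each component of $\NT$. If $\Pay\ne\emptyset$, every component has an end point in $\Pay$, so $W'\equiv0$ and $W\equiv W(0)=0$. If $\Pay=\emptyset$, then $D^*$ pays nothing and $G=H=0$. In that case, $\Vt'=W'$ is a multiple of $\e^{-\kappa x}$, which contradicts $\Vt'\ge1$.

(ii) Fix $(x,t)$. For $k>t$, let $L=K+c\ln(1+k)$; the constants $C$ below do not depend on $k$. Steps 1 and 2 and \eqref{eq:L2} give $0\le G(z,s)\le C(1+z)$ and $0\le S(z,s)\le C(1+z)^2$. Since $[L,\infty)\times[0,k]\subset\Pay$, the inequality $\mL\le0$ implies
\[
\partial_t\Vt(L,s)\le\frac\gam2b^2+\rho\,G(L,s)\le C(1+L),\qquad 0\le s\le k .
\]
Also, $\Vt(L,0)=\Vt(K,0)+L-K$, and $\Vt$ is non-negative and increasing in $x$. Hence $|W|\le C(1+k)^2$ on $[0,L]\times[0,k]$. The process $(X_s^*,s)$ stays in this rectangle for $t\le s\le\tau^*\wedge k$. By \eqref{eq:ito}, $W(X_s^*,s)$ stopped at $\tau^*\wedge k$ is then a bounded martingale, and
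\begin{equation}\label{eq:Wbound}
|W(x,t)|\le C(1+k)^2\,\P(\tau^*>k).
\end{equation}
The interval $[t,k]$ contains $\lfloor a(k-t)/L\rfloor$ consecutive intervals of length $L/a$. If the increment of $bB$ over one of them is at most $-2L$, then ruin occurs by time $k$. These events are independent, and each has probability $\Phi(-\sqrt{2\kappa L})=k^{-\kappa c+o(1)}$, in which $\Phi$ is the standard normal distribution function. Thus $\P(\tau^*>k)\le\exp\big(-k^{1-\kappa c+o(1)}\big)$. Because $\kappa c<1$, letting $k\to\infty$ in \eqref{eq:Wbound} gives $W(x,t)=0$.
\end{proof}

The two equilibria in \cite{CLYZ}, immediate liquidation (Theorem 4.1 there) and a constant barrier (Theorem 4.2 there), fall under both (i) and (ii).

\begin{remark}\label{rem:gap}
In our notation, Step $3$ of {\rm\cite{CLYZ}} infers $W\equiv0$ from transversality and three relations: $\mM W=0$ on $\NT$, $\partial_xW=0$ on $\Pay$, and $W(0,t)=0$. A discounted transversality condition would not support this inference. Indeed, take $t_0>b^2/a^2$ and
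\[
w(x,t)=(t+t_0)\big(1-\e^{-\kappa x}\big)-\frac xa\big(1+\e^{-\kappa x}\big).
\]
Then $\mM w=0$, $w(0,t)=0$, and
\[
a\,\e^{\kappa x}\,\partial_xw=a\kappa(t+t_0)-\big(\e^{\kappa x}-\kappa x+1\big).
\]
So $\partial_xw(\cdot,t)$ is positive up to a unique zero $\xt(t)\sim\kappa^{-1}\ln t$. The function $w(x\wedge\xt(t),t)$ satisfies the three relations with $\NT=\{x<\xt(t)\}$. For $x>0$, it takes values in $(0,t+t_0]$, so it is nonzero and yet tends to zero after discounting.

This example explains why Condition $2${\rm(b)} carries no discount, and its barrier grows at exactly the critical rate in {\rm(ii)}. It does not refute the statement in {\rm\cite{CLYZ}}, since it does not supply a smooth solution of the full HJB system. \qed
\end{remark}

\section{Conclusions}\label{sec:con}

We proved the verification theorem of Cao et al.\ \cite{CLYZ}, with the transversality condition used in its proof stated explicitly. In terms of the mean, the variance, and the difference $W$, the HJB system has constant slopes on the pay region, and one It\^o identity gives all three representations. The equilibrium inequality needs no further stochastic calculus. We also removed the condition on $W$ for time-independent solutions and for no-transaction regions below $K+c\ln(1+t)$ with $c<b^2/(2a)$. We leave open whether it can be removed for the remaining time-dependent solutions.

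\appendix

\section{It\^o's formula across the exceptional path}

Theorem \ref{thm:main} asks for no smoothness of the path $\xt$, so we include the following lemma for completeness.

\begin{lemma}\label{lem:ito}
Under Conditions $1$ and $3$, the process $(X_s^*,s)$ almost surely spends zero Lebesgue time on $\Gamma$ before ruin, and It\^o's formula holds in its usual form for $\phi(X_s^*,s)$ up to ruin, for $\phi\in\{G,S,W\}$.
\end{lemma}

\begin{proof}
Fix $k>t$, and let $\chi_s$ be the indicator of $\{s<\tau^*\wedge k,\ X_s^*=\xt(s)\}$. Translation is continuous in $L^1$, so $\int_t^k\chi_s\chi_{s+r}\,\drm s\to\int_t^k\chi_s\,\drm s$ on every path as $r\to0^+$. If $\chi_s\chi_{s+r}=1$, then $D^*_{s+r}-D^*_s$ equals
\[
\xi_{s,r}:=ar+b(B_{s+r}-B_s)-\xt(s+r)+\xt(s),
\]
a normal random variable with variance $b^2r$. Hence
\[
\chi_s\chi_{s+r}\le r^{-2/3}\big(D^*_{s+r}-D^*_s\big)+\id_{\{0\le\xi_{s,r}\le r^{2/3}\}} .
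\]
Over $[t,k]$, the first term integrates to at most $r^{1/3}(D^*_{k+r}-D^*_t)$, and the integral of the second has mean at most $(k-t)r^{1/6}/b$. Both tend to zero in probability, which proves the first claim.

Next, $\partial_{xx}\phi$ is bounded on bounded subsets of $\R_+^2\setminus\Gamma$. Indeed, \eqref{eq:table} expresses it through continuous functions on $\overline{\NT}\setminus\Gamma$ and shows that it vanishes outside $\overline{\NT}$. Let $\phi_n(x,t)=n\int_x^{x+1/n}\phi(z,t)\,\drm z$, which lies in $\mC^{2,1}(\R_+^2)$. The functions $\phi_n$ and their first derivatives converge locally uniformly to $\phi$ and its first derivatives. Moreover,
\[
\partial_{xx}\phi_n(x,t)=n\big(\partial_x\phi(x+1/n,t)-\partial_x\phi(x,t)\big)
\]
is locally bounded, uniformly in $n$, and converges to $\partial_{xx}\phi$ off $\Gamma$. Apply It\^o's formula to $\phi_n$ on $[t,\tau^*\wedge k]$, on which each path of $X^*$ is bounded. The $\drm s$-integrals converge by the first claim and dominated convergence. The dividend terms, including the jumps, converge pathwise, and the stochastic integrals converge in probability, because $\partial_x\phi_n\to\partial_x\phi$ locally uniformly.
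\end{proof}

\end{document}
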